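# A modified norm for the Krasnoselskii-Mann algorithm: strong convergence on convex bodies in a renormed Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the unmodified Krasnoselskii-Mann algorithm, with $\sum\alpha_n(1-\alpha_n)=\infty$, converges strongly for every nonexpansive self-mapping having a fixed point. On a closed convex subset of a Hilbert space, we show that this happens exactly when the set is boundedly compact. We then construct a uniformly convex and uniformly smooth norm on $\ell_2$, arbitrarily close to the usual one, with the following property. Let $K$ be a closed convex set with nonempty interior, or the positive cone. If finitely many self-mappings of $K$ are nonexpansive for the new norm and have a common fixed point, then every point of $K$ lies in a compact convex set invariant under all of them. For such mappings, Krasnoselskii-Mann iterates and Cesàro means therefore converge strongly with no compactness assumption. An example shows that the invariant set theorem does not extend to all closed convex sets.

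*AMS Mathematics Subject Classification (2010):* 47H09; 47H10; 47J25; 46B03

*Key words and phrases:* Krasnoselskii-Mann algorithm; Strong convergence; Nonexpansive mappings; Renorming; Condensing mappings

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Banach space $E$. A mapping $T:K\to E$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in K$, and $Fix(T)$ stands for its fixed point set. The set $K$ is *boundedly compact* if its bounded closed subsets are compact. For $T:K\to K$, the algorithm of Mann [16] and Krasnoselskii [14] is

$$x_0\in K,\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)Tx_n, \tag{1.1}$$

and the usual condition on its parameters is

$$\{\alpha_n\}\subset[0,1],\qquad\sum_{n=0}^\infty\alpha_n(1-\alpha_n)=\infty. \tag{1.2}$$

**Theorem 1.1** (Groetsch [10]). *Let $E$ be uniformly convex, let $T:K\to K$ be nonexpansive with $Fix(T)\ne\emptyset$, and assume (1.2). Then $\|x_n-Tx_n\|\to0$. In particular, if $K$ is boundedly compact, then $\{x_n\}$ converges strongly to a fixed point of $T$.*

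The last assertion holds because a cluster point is fixed, and the distance from $x_n$ to a fixed point does not increase. Without compactness, Reich [19] obtained weak convergence when the norm is also Fréchet differentiable. Strong convergence theorems impose an extra condition on $T$, such as compact range [12], demicompactness [18], an error bound [21], oddness [2] or linearity [3].

Genel and Lindenstrauss [9] showed that strong convergence can fail in $\ell_2$. Related examples are due to Baillon [1], Hundal [11] and, recently, Bauschke and Tung [4, 5]. This failure has led to many modifications of (1.1). Sow [22] proposed one on cones, which also treats an equilibrium problem.

**Theorem 1.2** (Sow [22]). *Let $K$ be a closed convex cone of a Hilbert space and let $S:K\to K$ be nonexpansive. Let $f$ be a bifunction satisfying conditions (A1)-(A4) of [22], with resolvents $T_r$ and solution set $EP(f)$, and suppose that $F=Fix(S)\cap EP(f)\neq\emptyset$. Let $\{\alpha_n\},\{\lambda_n\}\subset(0,1)$ and $\{r_n\}$ have bounded variation, with $\alpha_n\to0$, $\lambda_n\to1$, $\inf r_n>0$ and $\sum(1-\lambda_n)\alpha_n=\infty$. Then, for $x_0\in K$, the sequence*

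$$x_{n+1}=\alpha_n(\lambda_nx_n)+(1-\alpha_n)ST_{r_n}x_n \tag{1.3}$$

*converges strongly to the element of least norm of $F$.*

The factor $\lambda_n$ is introduced in order to avoid compactness assumptions on the mapping and on the space. Two questions remain about the need for such a device.

**Question 1:** On which closed convex subsets of a Hilbert space does (1.1) already converge strongly for every nonexpansive self-mapping with a fixed point?

**Question 2:** Is the failure of strong convergence forced by infinite dimension? Or is there an infinite-dimensional Banach space in which (1.1) converges strongly for every nonexpansive self-mapping of the space, or of its unit ball, that has a fixed point?

We answer both questions under condition (1.2). In Section 3, we show that the sets in Question 1 are exactly the boundedly compact ones.

In Section 4, we show that a space as in Question 2 exists. It is a uniformly convex and uniformly smooth renorming of $\ell_2$, as close to the Hilbert norm as we wish. The result holds on a class of *admissible* sets, which contains the positive cone and all closed convex sets with nonempty interior. On such a set, finitely many nonexpansive self-mappings with a common fixed point have a compact convex invariant set through every point (Theorem 4.4). Convergence theorems for compact domains thus apply to all these mappings. To our knowledge, no infinite-dimensional space as in Question 2 was known before. Note that the class of nonexpansive mappings changes with the norm.

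Our norm is modelled on the norm $\sup_k\gamma_k\sum_{i\ge k}|x(i)|$ of $\ell_1$, which appears in Dowling, Johnson, Lennard and Turett [7] and for which Lin [15] proved the fixed point property. The main new ingredient is the dichotomy of Theorem 4.3.

## 2. Preliminaries

Hilbert norms are written $|\cdot|$. For $x\in\ell_2$, let $Q_kx$ be obtained from $x$ by replacing its first $k$ coordinates by zero. The subspace of finitely supported sequences is $c_{00}$.

**Definition 2.1.** A nonempty closed convex set $K\subset\ell_2$ is *admissible* if $K\cap(p+c_{00})$ is dense in $K$ for every $p\in K$.

**Lemma 2.2.** *Every closed convex set with nonempty interior is admissible. So is every nonempty set $\{x\in\ell_2:a_i\le x(i)\le b_i\ \forall i\}$, where $a_i,b_i\in[-\infty,\infty]$, and in particular the positive cone.*

*Proof.* In the first case, $p+c_{00}$ is dense in $\ell_2$ and the interior of $K$ is dense in $K$. In the second case, if $x,p\in K$, then $x-Q_kx+Q_kp$ belongs to $K\cap(p+c_{00})$ and tends to $x$. □

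For a nonempty bounded set $B\subset\ell_2$, put

$$\chi(B)=\lim_{k\to\infty}\ \sup_{x\in B}|Q_kx|.$$

This is the Hausdorff measure of noncompactness. It is monotone and translation invariant, it satisfies $\chi(B\cup B')=\max\{\chi(B),\chi(B')\}$, and it vanishes exactly on relatively compact sets. A Lipschitz mapping $T:K\to\ell_2$ is *condensing* if $\chi(T(B))<\chi(B)$ for every bounded $B\subset K$ with $\chi(B)>0$.

**Lemma 2.3.** *If $y_j\in B$, $y_j\rightharpoonup p$ and $|y_j-p|\to\rho$, then $\rho\le\chi(B)$. Equality holds for some such sequence.*

*Proof.* For each $k$, we have $|Q_ky_j|^2\to|Q_kp|^2+\rho^2$, which gives the inequality. For equality, choose $y_j\in B$ with $|Q_jy_j|\ge\chi(B)-1/j$. Take a subsequence along which $y_j\rightharpoonup p$ and $|y_j-p|$ converges, and use $|y_j-p|\ge|Q_jy_j|-|Q_jp|$. □

**Lemma 2.4** (Bruck [6]). *Let $C$ be a nonempty bounded closed convex subset of a uniformly convex space with Fréchet differentiable norm, and let $T:C\to C$ be nonexpansive. For each $x\in C$, the means $\frac1n\sum_{k=0}^{n-1}T^kx$ converge weakly to a fixed point of $T$.*

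## 3. Hilbert Norm

As in [1, 9, 11], the orbit constructed here turns slowly through a succession of planes. The use of rapidly decreasing weights goes back to Baillon [1]. Our task is to carry this out inside an arbitrary set that is not boundedly compact.

**Lemma 3.1.** *Let $K$ be a closed convex subset of a Hilbert space which contains $0$ and a weakly null sequence $\{v_j\}$ of unit vectors. There are closed convex sets $K\supset C_0\supset C_1\supset\cdots$, contained in the unit ball, and points $z_k\in C_k$ such that*

$$\bigcap_kC_k=\{0\},\qquad\inf_k|z_k|>0,\qquad\sum_{k\ge1}|P_kz_{k-1}-z_k|<\infty,$$

*where $P_k$ is the metric projection onto $C_k$.*

*Proof.* Passing to a subsequence, assume that

$$|\langle x,v_l\rangle|\le16^{-l}|x|,\qquad\forall x\in\operatorname{span}\{v_1,\dots,v_{l-1}\}. \tag{3.1}$$

Divide each segment $[v_j,v_{j+1}]$ into $N_j=2^{j+2}$ equal parts. List all the division points in order as $w_0=v_1,w_1,w_2,\dots$. By (3.1), $1/2\le|w_k|\le1$. Put

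$$C_k=\overline{\operatorname{conv}}\{0,w_k,w_{k+1},\dots\}.$$

Since $w_k\rightharpoonup0$, the intersection of these sets is $\{0\}$.

Let $z_0=w_0/2$, and let $z_k$ be the orthogonal projection of $z_{k-1}$ onto the line $\mathbb Rw_k$. Suppose that $[w_{k-1},w_k]\subset[v_j,v_{j+1}]$. Then $|w_k-w_{k-1}|\le2/N_j\le1/4$, so $\langle w_{k-1},w_k\rangle>0$. By induction, $z_k$ is a positive multiple of $w_k$ of norm at most $1/2$. Hence $z_k\in C_k$.

The vector $d=z_{k-1}-z_k$ satisfies $|d|\le4|z_{k-1}|/N_j$, and so

$$|z_k|^2\ge(1-16N_j^{-2})|z_{k-1}|^2.$$

Since $\prod_j(1-16N_j^{-2})^{N_j}>0$, we get $\inf|z_k|>0$.

We have $\langle d,w_k\rangle=0$ and $\langle d,w_{k-1}\rangle\ge0$. Thus $\langle d,\cdot\rangle\le0$ on $[w_k,v_{j+1}]$. By (3.1), $\langle d,v_l\rangle\le16^{-j}$ for $l\ge j+2$. Therefore

$$\langle z_{k-1}-z_k,\,y-z_k\rangle=\langle d,y\rangle\le16^{-j},\qquad\forall y\in C_k.$$

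Take $y=P_kz_{k-1}$ and add the inequality $\langle z_{k-1}-y,z_k-y\rangle\le0$. This gives $|P_kz_{k-1}-z_k|\le4^{-j}$. Finally, $\sum_jN_j4^{-j}<\infty$. □

**Theorem 3.2.** *Let $K$ be a closed convex subset of a real Hilbert space which is not boundedly compact. There are a nonexpansive mapping $T:K\to K$ with exactly one fixed point and a point $x_0\in K$ such that (1.1) fails to converge strongly for every $\{\alpha_n\}\subset[0,1]$ with $\sum(1-\alpha_n)=\infty$.*

*Proof.* The set $K$ contains a weakly convergent sequence which stays away from its limit. Translate the limit to $0$, shorten the vectors to a common length, and rescale $K$. Lemma 3.1 then applies.

**Step 1.** We define the mapping. Put

$$A=\sum_{k\ge1}2^{-k^2}(I-P_k),\qquad T=I-A.$$

As a convex combination of $I$ and the $P_k$, the mapping $T$ is nonexpansive and maps $K$ into $K$. Since $0\in C_k$, we have $\langle Ax,x\rangle\ge\sum_k2^{-k^2}|x-P_kx|^2$. Hence $Fix(T)=\{0\}$. With $t_n=1-\alpha_n$, the algorithm reads $x_{n+1}=(I-t_nA)x_n$, and each $I-t_nA$ is nonexpansive.

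**Step 2.** We show that for all $n\ge0$ and $k\ge1$ there is $n'>n$ with

$$|x_{n'}-z_k|\le|x_n-z_{k-1}|+\eta_k,\qquad\eta_k=2k4^{-k}+e^{-k}+|P_kz_{k-1}-z_k|. \tag{3.2}$$

Choose $n'$ so that $k2^{k^2}\le\sum_{i=n}^{n'-1}t_i\le2k2^{k^2}$. Define

$$y_n=z_{k-1},\qquad y_{i+1}=y_i-t_i2^{-k^2}(y_i-P_kz_{k-1}).$$

Then $|y_{n'}-P_kz_{k-1}|\le e^{-k}$. Each $y_i$ lies on the segment $[z_{k-1},P_kz_{k-1}]\subset C_{k-1}$. Consequently, $P_ly_i=y_i$ for $l<k$, $P_ky_i=P_kz_{k-1}$, and $|y_i-P_ly_i|\le1$ for $l>k$. It follows that

$$|y_{i+1}-(I-t_iA)y_i|\le t_i\sum_{l>k}2^{-l^2}\le t_i2^{-k^2}4^{-k}.$$

By nonexpansiveness, $|x_{n'}-y_{n'}|\le|x_n-z_{k-1}|+2k4^{-k}$. This proves (3.2).

**Step 3.** We choose the starting point. Let $c=\inf|z_k|$, take $k_0$ with $\sum_{k>k_0}\eta_k\le c/2$, and put $x_0=z_{k_0}$. This choice does not depend on $\{\alpha_n\}$. By (3.2), $|x_n|\ge c/2$ for infinitely many $n$.

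Suppose that $x_n\to x$. Then $x\ne0$, so $Ax\ne0$. The series

$$\sum_n\langle x_n-x_{n+1},Ax\rangle=\sum_nt_n\langle Ax_n,Ax\rangle$$

converges on the left and diverges on the right, a contradiction. □

Theorems 1.1 and 3.2 answer Question 1.

**Corollary 3.3.** *Let $K$ be a nonempty closed convex subset of a real Hilbert space, and fix $\{\alpha_n\}$ satisfying (1.2). Then (1.1) converges strongly for every $x_0\in K$ and every nonexpansive $T:K\to K$ with a fixed point if and only if $K$ is boundedly compact.*

*Remark 3.4.* For $f=0$ and $\lambda_n=1$, scheme (1.3) becomes (1.1). By Theorem 3.2, removing $\lambda_n$ from Theorem 1.2 destroys strong convergence for some $S$ on every closed convex cone that is not boundedly compact.

## 4. Modified Norm

Fix $\varepsilon\in(0,1]$. For $k\ge1$ and $x\in\ell_2$, put

$$\delta_k=k^{-2^{k^3}},\qquad\varepsilon_k=\frac{\varepsilon\delta_k}{k},\qquad q_k(x)=\delta_k\sum_{i\le k}x(i)^2+\sum_{i>k}x(i)^2.$$

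All three quantities decrease to $0$ as $k\to\infty$. Moreover, $q_1(x)=|x|^2$ and $q_k(x)\ge\max\{\delta_k|x|^2,|Q_kx|^2\}$. On $\ell_2\times\mathbb R$, define

$$g(x,r)=\sup_{k\ge1}\frac{q_k(x)+r^2}{1+\varepsilon_k},$$

$$\Phi(x,r)^2=2\min_{(y,s)\in\ell_2\times\mathbb R}\big\{g(y,s)+|x-y|^2+(r-s)^2\big\}. \tag{4.1}$$

The minimum exists because the function in braces is continuous, convex and coercive. When $r=0$, it is attained with $s=0$. Formula (4.1) is Moreau's regularization [17], and its only purpose is to obtain smoothness. Our space is

$$X=(\ell_2,\|\cdot\|),\qquad\|x\|=\Phi(x,0).$$

From now on, nonexpansiveness refers to $\|\cdot\|$.

**Lemma 4.1.** *The function $\Phi$ is a norm on $\ell_2\times\mathbb R$, invariant under changes of sign of $r$ and of the coordinates of $x$. For all $x,h\in\ell_2$, $r\in\mathbb R$ and $l\ge1$,*

$$\|x\|\le|x|\le\sqrt{1+\varepsilon}\,\|x\|,\qquad\max\{\|x\|,|r|\}\le\Phi(x,r)\le\sqrt{|x|^2+r^2}, \tag{4.2}$$

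$$\Phi(x,r)^2\ge\frac{|Q_lx|^2+r^2}{1+\varepsilon_l}, \tag{4.3}$$

$$\|x\|^2\le(1+\varepsilon_l)\frac{\|x+h\|^2+\|x-h\|^2}{2}-\frac12q_l(h). \tag{4.4}$$

*The space $X$ is uniformly convex and uniformly smooth.*

*Proof.* The function $\sqrt g$ is a norm with the stated symmetries. Hence $\Phi$ is a seminorm with the same symmetries. The choice $(y,s)=(x,r)/2$ gives $\Phi(x,r)^2\le|x|^2+r^2$.

The expression in braces in (4.1) is at least

$$\frac{q_l(y)+s^2+q_l(x-y)+(r-s)^2}{1+\varepsilon_l}\ge\frac{q_l(x)+r^2}{2(1+\varepsilon_l)}.$$

This proves (4.3). Taking $l=1$ shows that $\Phi$ is a norm and that $|x|^2\le(1+\varepsilon)\|x\|^2$. Letting $l\to\infty$ gives $\Phi(x,r)\ge|r|$. Since $\Phi$ is convex and even in $r$, also $\Phi(x,r)\ge\|x\|$.

To prove (4.4), let $(y\pm d,0)$ be the minimizers in (4.1) for $(x\pm h,0)$. Put $G=\frac12[g(y+d,0)+g(y-d,0)]$. The parallelogram law gives

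$$q_k(y)\le(1+\varepsilon_k)G-q_k(d),\qquad k\ge1.$$

Use this directly for $k\le l$, and use $q_k(y)\le q_l(y)$ for $k>l$. We obtain $g(y,0)\le(1+\varepsilon_l)G-\frac12q_l(d)$. Also,

$$\frac{\|x+h\|^2+\|x-h\|^2}{2}=2G+2|x-y|^2+2|h-d|^2.$$

Now (4.4) follows from $\|x\|^2\le2g(y,0)+2|x-y|^2$ and $q_l(d)+|h-d|^2\ge\frac12q_l(h)$.

Suppose that $\|x\pm h\|\le1$ and $\|h\|\ge t>0$. For a fixed $l\ge4/t^2$, inequality (4.4) gives $\|x\|^2\le1-\delta_lt^2/4$. Thus $X$ is uniformly convex. Finally, using the minimizer for $x$ as a competitor for $x\pm h$, we get

$$\|x+h\|^2+\|x-h\|^2\le2\|x\|^2+4|h|^2\le2\|x\|^2+8\|h\|^2.$$

Thus $X$ is uniformly smooth. □

The next lemma shows that the variable $r$ records the size of a weakly null perturbation. It also shows that, near such a perturbation, the norm is extremely flat in finitely supported directions.

**Lemma 4.2.**

*(a) If $y_j\rightharpoonup0$ and $|y_j|\to r$, then $\|x+y_j\|\to\Phi(x,r)$ for every $x\in\ell_2$.*

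*(b) For every nonempty bounded set $B$,*
$$\chi(B)^2=\lim_{r\to\infty}\ \sup_{x\in B}\big(\Phi(x,r)^2-r^2\big).$$

*(c) If $v\in c_{00}$, then $\Phi(v,m)\le m+\delta_m$ for all sufficiently large integers $m$.*

*Proof.* (a) Write $q_k(x)=\langle D_kx,x\rangle$ with $D_k$ diagonal. Since $D_kx\to0$ in norm, $\sup_k|\langle D_kx,y_j\rangle|\to0$. Moreover, $q_k(y_j)\le|y_j|^2$, and $q_k(y_j)\to r^2$ for each $k$. Expanding $q_k(x+y_j)$, we obtain

$$g(x+y_j,0)\to g(x,r). \tag{4.5}$$

We may assume that $r>0$. Given $(y,s)$, use $(y+(s/r)y_j,0)$ as a competitor for $(x+y_j,0)$ in (4.1). By (4.5), this gives $\limsup\|x+y_j\|\le\Phi(x,r)$.

For the reverse inequality, pass to a subsequence realizing the lower limit. The minimizers are bounded. Along a further subsequence, they have the form $(y+b_j,0)$ with $b_j\rightharpoonup0$ and $|b_j|\to s$. By (4.5) and $|y_j-b_j|\ge\big||y_j|-|b_j|\big|$,

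$$\liminf\|x+y_j\|^2\ge2\big\{g(y,s)+|x-y|^2+(r-s)^2\big\}\ge\Phi(x,r)^2.$$

(b) By (4.3), $\sup_{x\in B}\Phi(x,r)^2\ge\chi(B)^2+r^2$ for every $r$. For the upper bound, note that

$$g(y,s)-s^2=\sup_k\frac{q_k(y)-\varepsilon_ks^2}{1+\varepsilon_k}. \tag{4.6}$$

Suppose that $\varepsilon_lr^2\ge4|x|^2$, and take $y=x-\frac12Q_lx$ and $s=r/2$. The terms in (4.6) with $k\le l$ are nonpositive. The others are at most $q_l(y)\le\delta_l|x|^2+\frac14|Q_lx|^2$. Hence

$$\Phi(x,r)^2-r^2\le|Q_lx|^2+2\delta_l|x|^2.$$

Take the supremum over $B$, let $r\to\infty$, and then let $l\to\infty$.

(c) There is $c>0$ with $q_k(v)\le c\delta_k$ for all $k$. Let $m\ge4c/\varepsilon$, and take $y=v$ and $s=m/2$. The terms in (4.6) with $k\le m$ are nonpositive, and the others are at most $c\delta_m$. Therefore $\Phi(v,m)^2\le m^2+2c\delta_m\le(m+\delta_m)^2$. □

We come to the central step. If a mapping is not condensing, then at some point it acts isometrically on a triangle of weakly null perturbations. Flatness carries a disc in this triangle across the domain.

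**Theorem 4.3.** *Let $K\subset X$ be admissible and let $T:K\to X$ be nonexpansive. If $T$ is not condensing, then*

$$\Phi(Tx-Tx',r)\le\Phi(x-x',r),\qquad\forall x,x'\in K,\ r\ge0. \tag{4.7}$$

*Proof.* The proof has four steps.

**Step 1.** We find a sequence whose weakly null part is not shortened by $T$.

Take a bounded set $B\subset K$ with $\chi(T(B))\ge\chi(B)>0$. By Lemma 2.3, there are $y_j\in B$ such that

$$y_j\rightharpoonup p\in K,\quad Ty_j\rightharpoonup p',\quad|y_j-p|\to\rho\le\chi(B),\quad|Ty_j-p'|\to\rho'=\chi(T(B)).$$

By Lemma 4.2(a) and (4.2),

$$\rho'\le\Phi(p'-Tp,\rho')=\lim\|Ty_j-Tp\|\le\lim\|y_j-p\|=\rho.$$

Hence $\rho=\rho'>0$. Passing to a subsequence, we may also assume that

$$\langle y_j-p,y_{j+1}-p\rangle\to0,\qquad\langle Ty_j-p',Ty_{j+1}-p'\rangle\to0.$$

**Step 2.** We pass to the limit.

Fix a free ultrafilter $\omega$ on $\mathbb N$. Consider the bounded sequences in $\ell_2$ whose weak limit along $\omega$ is $0$, with the form $\lim_\omega\langle a_j,b_j\rangle$. Identifying sequences at distance zero gives an inner product space $\mathcal N$. Lemma 4.2(a) also holds along $\omega$. Indeed, one can select a subsequence along which the two norms and all the coordinates tend to their $\omega$-limits.

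For $\xi=(\xi^1,\xi^2)\in\mathbb R^2$, put

$$U_j\xi=\frac{\xi^1(y_j-p)+\xi^2(y_{j+1}-p)}{\rho},\qquad V\xi=\left(\frac{\xi^1(Ty_j-p')+\xi^2(Ty_{j+1}-p')}{\rho}\right)_j.$$

By Step 1, $U_j\xi\rightharpoonup0$, $|U_j\xi|\to|\xi|$, and $V:\mathbb R^2\to\mathcal N$ is a linear isometry. Let $\Delta$ be the triangle with vertices $\zeta_0=0$, $\zeta_1=(\rho,0)$ and $\zeta_2=(0,\rho)$. The convex set

$$\Omega=\{(z,\xi)\in\ell_2\times\mathbb R^2:\ z+U_j\xi\in K\ \ \forall j\}$$

contains $K\times\{0\}$ and $\{p\}\times\Delta$.

For $(z,\xi)\in\Omega$, let $u(z,\xi)$ be the weak $\omega$-limit of $T(z+U_j\xi)$, and put

$$w(z,\xi)=\big(T(z+U_j\xi)-u(z,\xi)\big)_j\in\mathcal N.$$

Nonexpansiveness of $T$ and Lemma 4.2(a) give

$$\Phi\big(u(z,\xi)-u(z',\xi'),\,|w(z,\xi)-w(z',\xi')|\big)\le\Phi(z-z',|\xi-\xi'|). \tag{4.8}$$

By (4.2), both $u$ and $w$ are Lipschitz, and

$$|w(z,\xi)-w(z',\xi')|\le\Phi(z-z',|\xi-\xi'|). \tag{4.9}$$

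By construction, $u(z,0)=Tz$ for $z\in K$, and $w(p,\zeta_i)=V\zeta_i$ for $i=0,1,2$. If $\xi=\sum t_i\zeta_i$ is a convex combination, then (4.9) yields

$$|w(p,\xi)-V\xi|^2+\sum_it_i|\xi-\zeta_i|^2=\sum_it_i|w(p,\xi)-V\zeta_i|^2\le\sum_it_i|\xi-\zeta_i|^2.$$

Therefore

$$w(p,\xi)=V\xi,\qquad\forall\xi\in\Delta. \tag{4.10}$$

**Step 3.** We propagate (4.10) away from $p$.

Fix $\lambda\in(0,1)$ and put $K_\lambda=\lambda p+(1-\lambda)K$. This convex set contains $p$, and $K_\lambda\times\lambda\Delta\subset\Omega$. Let $D\subset\lambda\Delta$ be a closed disc with centre $c$ and radius $R>0$. We claim that

$$w(z,\xi)=V\xi,\qquad\forall z\in K_\lambda,\ \xi\in D. \tag{4.11}$$

By admissibility and continuity, it suffices to treat $z=p+v$ with $v\in c_{00}$. Let $m>\max\{8,R^{-2}\}$ be an integer large enough for Lemma 4.2(c). Put $N=m^3$ and $\sigma=m^{-2}$. For $0\le i\le N$, define

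$$z_i=p+\frac iNv,\qquad\theta_i=\delta_m^{\,2^{-i}},\qquad D^i=\{\xi:|\xi-c|^2\le R^2-i\sigma^2\}.$$

Then $\delta_m=\theta_0\le\theta_i\le\theta_N=1/m$, and

$$\Phi(z_{i+1}-z_i,\sigma)=\frac{\Phi(v,m)}{N}\le\sigma+\delta_m. \tag{4.12}$$

We show by induction that $|w(z_i,\xi)-V\xi|\le\theta_i$ on $D^i$. The case $i=0$ follows from (4.10). Assume the estimate for some $i<N$, and let $\xi\in D^{i+1}$. Choose $h\in\mathbb R^2$ orthogonal to $\xi-c$ with $|h|=\sigma$. Then $\xi\pm h\in D^i$. For $e=w(z_{i+1},\xi)-V\xi$, inequalities (4.9) and (4.12) give

$$|e\mp Vh|\le|w(z_{i+1},\xi)-w(z_i,\xi\pm h)|+\theta_i\le\sigma+2\theta_i.$$

By the parallelogram law, $|e|^2+\sigma^2\le(\sigma+2\theta_i)^2$. Since $\sigma,\theta_i\le1/8$,

$$|e|^2\le4\theta_i(\sigma+\theta_i)\le\theta_i=\theta_{i+1}^2.$$

This completes the induction. For $i=N$, we have obtained

$$|w(z,\xi)-V\xi|\le\frac1m\qquad\text{whenever}\qquad|\xi-c|^2\le R^2-\frac1m.$$

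Letting $m\to\infty$ and using continuity, we get (4.11).

**Step 4.** We deduce (4.7).

Let $z,z'\in K_\lambda$ and $r\ge0$. Take a positive even integer $n$ with $r/n\le R$, and $h\in\mathbb R^2$ with $|h|=r/n$. For $0\le i\le n$, put $\xi_i=c$ if $i$ is even and $\xi_i=c+h$ if $i$ is odd. Let

$$u_i=u\Big(z+\frac in(z'-z),\,\xi_i\Big).$$

By (4.8) and (4.11),

$$\Phi\Big(u_{i+1}-u_i,\frac rn\Big)\le\Phi\Big(\frac{z'-z}{n},\frac rn\Big)=\frac1n\Phi(z'-z,r).$$

Summing and using the triangle inequality for $\Phi$, we obtain

$$\Phi\big(u(z',c)-u(z,c),r\big)\le\Phi(z'-z,r).$$

Given $x,x'\in K$, take $z=\lambda p+(1-\lambda)x$ and $z'=\lambda p+(1-\lambda)x'$, and let $\lambda\to0$. Since $c\in\lambda\Delta$, we have $u(z,c)\to Tx$ and $u(z',c)\to Tx'$. This proves (4.7). □

Our main theorem now follows by a variant of Sadovskii's argument [20].

**Theorem 4.4.** *Let $K\subset X$ be admissible, and let $T_1,\dots,T_d:K\to K$ be nonexpansive mappings with a common fixed point. Then every nonempty compact set $L\subset K$ is contained in a compact convex set $M\subset K$ such that $T_i(M)\subset M$ for all $i$.*

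*Proof.* Let $p$ be a common fixed point. Let $M$ be the intersection of all closed convex subsets of $K$ which contain $L$ and are invariant under every $T_i$. The intersection of $K$ with a large ball centred at $p$ is such a set. Thus $M$ is bounded, closed, convex and invariant.

Suppose that $\chi(M)>0$. Let $B$ be the union of $L$ and of the sets $T_i(M)$ for which $T_i$ is condensing. Then $\chi(B)<\chi(M)$. Put

$$\widehat B=\Big\{x\in X:\ \Phi(x-p,r)\le\sup_{b\in B}\Phi(b-p,r)\ \ \forall r\ge0\Big\}.$$

This set is bounded, closed and convex, and it contains $B$. Lemma 4.2(b) gives $\chi(\widehat B)=\chi(B)$.

Every $T_i$ maps $M\cap\widehat B$ into itself. If $T_i$ is condensing, this holds because $T_i(M)\subset B$. Otherwise, it follows from (4.7) with $x'=p$. By minimality, $M\subset\widehat B$. Hence $\chi(M)\le\chi(B)<\chi(M)$, a contradiction. Therefore $M$ is compact. □

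The following consequence answers Question 2.

**Corollary 4.5.** *Let $K\subset X$ be admissible, for example $X$ itself, a closed ball or the positive cone. Let $T:K\to K$ be nonexpansive with $Fix(T)\ne\emptyset$. Under (1.2), the sequence (1.1) converges strongly to a fixed point of $T$ for every $x_0\in K$.*

*Proof.* Apply Theorem 4.4 with $L=\{x_0,p\}$, where $p\in Fix(T)$. Then apply Theorem 1.1 on $M$. □

*Remark 4.6.* Nonexpansive mappings of $X$ need not be condensing or demicompact. The norm is convex and invariant under changes of sign, so it is monotone in the absolute values of the coordinates. Hence $x\mapsto(\varphi_i(x(i)))_i$ is nonexpansive whenever the $\varphi_i$ are $1$-Lipschitz and vanish at $0$. For $\varphi_i(t)=(1-1/i)t$, the unit vectors $e_i$ satisfy $\|e_i-Te_i\|\to0$ and have no convergent subsequence.

*Remark 4.7.* Admissibility enters the proof of Theorem 4.4 only through Theorem 4.3, whose two alternatives pass to restrictions. Thus Theorem 4.4 and Corollary 4.5 hold on any nonempty closed convex $K\subset X$, provided that each mapping has a nonexpansive extension, with values in $X$, to an admissible set containing $K$.

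## 5. Applications

**Fixed points and zeros of accretive operators.** We first consider the counterpart in $X$ of scheme (1.3), with the factor $\lambda_n$ removed. The resolvents $J_r=(I+rA)^{-1}$ of an $m$-accretive operator $A$ take the place of $T_r$. Recall that they are nonexpansive on $X$, that $Fix(J_r)=A^{-1}(0)$, and that

$$J_rx=J_s\Big(\frac srx+\Big(1-\frac sr\Big)J_rx\Big),\qquad0<s\le r. \tag{5.1}$$

**Theorem 5.1.** *Let $K\subset X$ be admissible and let $S:K\to K$ be nonexpansive. Let $A$ be $m$-accretive in $X$, with $J_r(K)\subset K$ for all $r>0$, and suppose that $F=Fix(S)\cap A^{-1}(0)\ne\emptyset$. Assume (1.2) and $b=\inf r_n>0$. Then, for every $x_0\in K$, the sequence*

$$u_n=J_{r_n}x_n,\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)Su_n$$

*converges strongly to a point of $F$.*

*Proof.* Theorem 4.4 gives a compact convex set $M\ni x_0$ invariant under $S$ and $J_b$. For $x\in M$ and $r\ge b$, the strict contraction $y\mapsto J_b(\frac brx+(1-\frac br)y)$ leaves $M$ invariant. By (5.1), its fixed point is $J_rx$. Hence all $x_n$ and $u_n$ lie in $M$.

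The sequence $\|x_n-p\|$ is nonincreasing for every $p\in F$, and $F$ is closed. So it suffices to prove that $\inf_n\operatorname{dist}(x_n,F)=0$. Suppose otherwise, and fix $p\in F$. We claim that, for some $c>0$,

$$\Big\|\frac{x_n+Su_n}{2}-p\Big\|\le\|x_n-p\|-c,\qquad\forall n. \tag{5.2}$$

If not, there is a sequence of indices, not necessarily distinct, along which $x_n\to x\notin F$ and $u_n\to u$, with

$$\Big\|\frac{x+Su}{2}-p\Big\|\ge\|x-p\|\ge\|u-p\|\ge\|Su-p\|.$$

Strict convexity gives $Su=x$, and so $\|u-p\|=\|x-p\|$. Identity (5.1) with $s=r_n/2$ gives $\|u-p\|\le\|\frac12(x+u)-p\|$, whence $u=x$. The same identity with $s=b$ then gives $J_bx=x$. Thus $x\in F$, a contradiction.

By (5.2) and convexity,

$$\|x_{n+1}-p\|\le\|x_n-p\|-2c\min\{\alpha_n,1-\alpha_n\}.$$

This contradicts (1.2). □

**The mean ergodic theorem.** In Hilbert space, Cesàro means may fail to converge strongly even for firmly nonexpansive mappings [4]. In $X$, we have the following result.

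**Theorem 5.2.** *Let $K\subset X$ be admissible and let $T:K\to K$ be nonexpansive with $Fix(T)\ne\emptyset$. For every $x\in K$, the orbit $\{T^nx\}$ is relatively compact, and $\frac1n\sum_{k=0}^{n-1}T^kx$ converges strongly to a fixed point of $T$.*

*Proof.* By Theorem 4.4, the orbit and its means lie in a compact convex invariant set. The means converge weakly to a fixed point by Lemmas 2.4 and 4.1. Compactness makes the convergence strong. □

**Unrestricted products.** In Hilbert space, products of three orthogonal projections taken in a suitable order can diverge in norm [13]. An orthogonal projection is the average of the identity and a reflection, so the next theorem is false for the Hilbert norm.

**Theorem 5.3.** *Let $K\subset X$ be admissible, and let $T_1,\dots,T_d:K\to K$ be nonexpansive with a common fixed point. Let $\{i_n\}$ be any sequence in $\{1,\dots,d\}$, and let $a\le\alpha_n\le1-a$ for some $a>0$. Then, for every $x_0\in K$, the sequence*

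$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_{i_n}x_n$$

*converges strongly to a common fixed point of the mappings that are used infinitely often.*

*Proof.* Theorem 4.4 allows us to use the finite-dimensional argument (compare [8]). After discarding finitely many steps and the unused mappings, we may assume that every mapping is used infinitely often. The distance from $x_n$ to a common fixed point is nonincreasing, so uniform convexity gives $\|x_n-T_{i_n}x_n\|\to0$.

By Theorem 4.4, $\{x_n\}$ has a strong cluster point $x^*$. Let $\Lambda=\{i:T_ix^*=x^*\}$. Choose a ball centred at $x^*$ on which $\|x-T_ix\|$ is bounded away from zero for all $i\notin\Lambda$. If $n$ is large and $x_n$ lies in this ball, then $i_n\in\Lambda$, and hence $\|x_{n+1}-x^*\|\le\|x_n-x^*\|$. By induction, both conclusions hold for all large $n$. Therefore $\Lambda$ contains every index and $x_n\to x^*$. □

## 6. Example

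We show that admissibility cannot be omitted from Theorem 4.4.

**Proposition 6.1.** *There are a bounded closed convex set $K\subset X$ and a nonexpansive mapping $T:K\to K$ with $T0=0$ which has an orbit that is not relatively compact.*

*Proof.* Put $\kappa=2^{-10}$ and $\tau_k=4^{-k}$. Choose increasing positive integers $n_k$ with $\varepsilon_{n_k}\le\kappa\tau_k^3$. Choose disjointly supported vectors $u_k$ such that $u_k$ is supported beyond $n_k$ and its successive nonzero coordinates are $(i(i+1))^{-1/2}$, $i\ge1$. Then $|u_k|=1$ and $|Q_lu_k|^2\ge1/l$ for all $l\ge1$. By (4.3),

$$|y|\le(1+\kappa\tau_k^3/2)\|y\|,\qquad\forall y\in\operatorname{span}\{u_j:j\ge k\}. \tag{6.1}$$

Let $h=\sum h_ku_k$ satisfy $\|h\|=1$, and suppose that $t=|h_j|>0$. Since $t\le\sqrt2$, there is an integer $l$ with $2/t\le l\le4/t$. By (4.4), invariance under changes of sign, and $\varepsilon_l\le l^{-3}$,

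$$\|h-h_ju_j\|^2\le1+\frac1{l^3}-\frac{t^2}{2l}\le1-\frac{t^3}{16}.$$

Hence

$$\|h-h_ju_j\|\le1-|h_j|^3/32. \tag{6.2}$$

Let $K=\{\sum a_ku_k:\sum a_k^2\le1\}$. For $x=\sum a_ku_k\in K$, define

$$\mu(x)=\kappa\sup_k\big(\min\{a_k^+,\tau_k\}\big)^3,\qquad Tx=(1-\mu(x))\sum_k(a_k-\tau_k)^+u_{k+1}.$$

Then $T:K\to K$ is continuous and $T0=0$. It suffices to check nonexpansiveness along segments involving finitely many $u_k$. Along such a segment, with direction $h$ and $\|h\|=1$, both $\mu$ and $T$ are piecewise polynomial.

Put $\Lambda=\{k:a_k>\tau_k\}$ and $h_\Lambda=\sum_{k\in\Lambda}h_ku_k$. Since $\mu\ge\kappa\tau_k^3$ for $k\in\Lambda$, inequality (6.1) shows that, except at finitely many points, the derivatives satisfy

$$\|T'\|\le(1-\mu)|h_\Lambda|+|\mu'|\le(1-\mu/2)\|h_\Lambda\|+|\mu'|.$$

If $\mu'=0$, this is at most $1$. Otherwise, locally $\mu=\kappa a_j^3$ for some $j$ with $0<a_j<\tau_j$. The arithmetic-geometric mean inequality gives

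$$|\mu'|=3\kappa a_j^2|h_j|\le\mu/2+16\kappa|h_j|^3.$$

Since $j\notin\Lambda$, inequality (6.2) and monotonicity of the norm yield

$$\|T'\|\le(1-\mu/2)\big(1-|h_j|^3/32\big)+\mu/2+|h_j|^3/64\le1.$$

Thus $T$ is nonexpansive. Finally, $T^nu_1=s_nu_{n+1}$, where $s_0=1$ and $s_n\ge s_{n-1}-2\tau_n$. Hence $s_n\ge1/3$ for all $n$, and this orbit has no convergent subsequence. □

## 7. Conclusion

For the Hilbert norm, bounded compactness of the domain is necessary and sufficient for strong convergence of (1.1), under (1.2), for all nonexpansive self-mappings with a fixed point. For a uniformly convex and uniformly smooth norm arbitrarily close to that of $\ell_2$, no compactness assumption is needed on admissible domains, which include all closed convex sets with nonempty interior. We do not know whether there is an infinite-dimensional Banach space in which Corollary 4.5 holds on every nonempty closed convex subset.

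## References

[1] Baillon, J.-B. Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. *J. Funct. Anal. 28* (1978), 369–376.

[2] Baillon, J.-B., Bruck, R. E., and Reich, S. On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces. *Houston J. Math. 4* (1978), 1–9.

[3] Bartz, S., Bauschke, H. H., and Gao, Y. Baillon-Bruck-Reich revisited: divergent-series parameters and strong convergence in the linear case. arXiv:2512.22817 (2025).

[4] Bauschke, H. H., and Tung, T. T. Cesàro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491 (2026).

[5] Bauschke, H. H., and Tung, T. T. A family of alternating projection examples whose Cesàro means fail to converge strongly. arXiv:2611.14829 (2026).

[6] Bruck, R. E. A simple proof of the mean ergodic theorem for nonlinear contractions in Banach spaces. *Israel J. Math. 32* (1979), 107–116.

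[7] Dowling, P. N., Johnson, W. B., Lennard, C. J., and Turett, B. The optimality of James's distortion theorems. *Proc. Amer. Math. Soc. 125* (1997), 167–174.

[8] Elsner, L., Koltracht, I., and Neumann, M. Convergence of sequential and asynchronous nonlinear paracontractions. *Numer. Math. 62* (1992), 305–319.

[9] Genel, A., and Lindenstrauss, J. An example concerning fixed points. *Israel J. Math. 22* (1975), 81–86.

[10] Groetsch, C. W. A note on segmenting Mann iterates. *J. Math. Anal. Appl. 40* (1972), 369–372.

[11] Hundal, H. S. An alternating projection that does not converge in norm. *Nonlinear Anal. 57* (2004), 35–61.

[12] Ishikawa, S. Fixed points and iteration of a nonexpansive mapping in a Banach space. *Proc. Amer. Math. Soc. 59* (1976), 65–71.

[13] Kopecká, E., and Müller, V. A product of three projections. *Studia Math. 223* (2014), 175–186.

[14] Krasnoselskii, M. A. Two remarks on the method of successive approximations. *Uspekhi Mat. Nauk 10* (1955), 123–127.

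[15] Lin, P.-K. There is an equivalent norm on $\ell_1$ that has the fixed point property. *Nonlinear Anal. 68* (2008), 2303–2308.

[16] Mann, W. R. Mean value methods in iteration. *Proc. Amer. Math. Soc. 4* (1953), 506–510.

[17] Moreau, J.-J. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France 93* (1965), 273–299.

[18] Petryshyn, W. V. Construction of fixed points of demicompact mappings in Hilbert space. *J. Math. Anal. Appl. 14* (1966), 276–284.

[19] Reich, S. Weak convergence theorems for nonexpansive mappings in Banach spaces. *J. Math. Anal. Appl. 67* (1979), 274–276.

[20] Sadovskii, B. N. A fixed-point principle. *Funct. Anal. Appl. 1* (1967), 151–153.

[21] Senter, H. F., and Dotson, W. G. Approximating fixed points of nonexpansive mappings. *Proc. Amer. Math. Soc. 44* (1974), 375–380.

[22] Sow, T. M. M. A modified Krasnoselskii-Mann algorithm for equilibrium and fixed point problems for nonexpansive mappings in Hilbert spaces. *Novi Sad J. Math. 51*, 1 (2021), 13–26.
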